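# Recovering a Distribution from Its Andrews Plot with Spatial-Spectral Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Andrews plot of a large dataset, individual curves cannot be followed and only the density of ink is visible. This work asks whether that density determines the distribution of the data. For standard Andrews plots in dimension $d\ge3$ it does not, even for Gaussian data. We prove that the spatial-spectral smooth plots of Rimerman and Strawn determine every moment-determinate distribution, in every dimension and for every value of the smoothing parameter. For bounded data and $d\geq 3$, an error $\varepsilon$ in the picture causes a worst-case Wasserstein error of $(\log\frac1\varepsilon)^{-\Theta(1/d)}$. No real analytic Andrews plot improves this exponent by more than an absolute factor. The main tool is a transcendence measure for $d$ Mathieu functions whose exponent is linear in $d$ and which needs no arithmetic condition on the parameters.

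## 1 Introduction

A scatterplot of high-dimensional data discards coordinates, and Andrews plots are meant to avoid this loss. In [1], Andrews represents $x\in\mathbb R^d$ by the graph of
$$f_x(t)=x_1+x_2\sqrt2\cos(2\pi t)+x_3\sqrt2\sin(2\pi t)+\cdots .$$
The map $x\mapsto f_x$ is an isometry, so each curve determines its data point. When many curves are drawn together, however, the viewer sees only the distribution of heights above each $t$. The isometry property does not say how much information survives.

The work [12] chooses isometries of this kind by optimizing their smoothness. The work [10] shows that standard Andrews plots of principal component scores minimize the mean quadratic variation. It then minimizes the mean of
$$\frac{\alpha}{4\pi^2}\|f'\|_{L^2}^2+\sum_{k\in\mathbb Z}\big|\hat f[k+1]-\hat f[k]\big|^2$$
in order to remove ambiguity and reduce clutter. We show that the added term also changes what the picture determines.

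The visible distributions are projections of the data along a curve of directions, so this is a problem of Cramér–Wold type. The work [6] shows that, under a moment condition, a set of directions determines a distribution exactly when it lies on no projective hypersurface. The work [3] proves Hölder stability when all directions are observed, and [14] gives a criterion for Hölder stability on a restricted set of directions. Analytic curves of directions are never Hölder stable for $d\ge3$ (Theorem 2). Their stability depends on how small a polynomial can be along the curve.

Lower bounds for such polynomials are called transcendence measures, and [4] studies them for graphs of entire functions. For the curve $(e^z,e^{az})$, the work [5] shows that they depend on Diophantine properties of $a$, and that no bound $\exp(-k^{O(1)})$ in the degree $k$ holds for all irrational $a$. The work [2] obtains bounds of that form for vector fields over $\overline{\mathbb Q}$ with "constructible orbits". Its exponent is $2\kappa(m+1)$, where $\kappa$ and $m$ are the dimensions of the orbit closure and of the ambient variety. In our setting this would be quadratic in $d$, if the parameters were adjoined as variables and the hypothesis verified.

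### 1.1 Our Contributions

Our main tool, Theorem 1, concerns nonzero solutions $f_1,\dots,f_d$ of Mathieu's equation with a common parameter $q\neq0$ and distinct spectral parameters. For every polynomial $P$ of degree at most $k$, it gives
$$\max_{[0,2\pi]}|P(f_1,\dots,f_d,f_1',\dots,f_d')|\ge \exp(-Ck^{56d})\,\|P\|.$$
The parameters are otherwise arbitrary complex numbers, and the exponent cannot be lowered below $2d$. In Corollary 1 we deduce that the smoothed picture determines the distribution, and that the "bands" of [10] determine ellipsoids and many other convex bodies.

Theorem 2 treats stability. For $d\geq3$, the worst error $\mathfrak m(\varepsilon)$ compatible with an error $\varepsilon$ in the smoothed picture satisfies
$$c\,(\log\tfrac1\varepsilon)^{-1/(d-1)}\le\mathfrak m(\varepsilon)\le C\,(\log\tfrac1\varepsilon)^{-1/(56d)}.$$
The upper bound does not depend on the number of data points, and the lower bound holds for every real analytic Andrews plot. For standard Andrews plots, $\mathfrak m(0)$ is already positive.

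### 1.2 Organization

Section 2 proves Theorem 1 and Corollary 1. Section 3 proves Theorem 2. Section 4 shows that recovery fails for standard Andrews plots and for a different spectral penalty. Section 5 lists open problems.

### 1.3 Notation

We identify a data point with its vector $x\in\mathbb R^d$ of principal component scores. An Andrews plot is a map $x\mapsto x^T\phi(t)$, where $\phi=(\phi_1,\dots,\phi_d)$ is real, continuous, and orthonormal in $L^2([0,1])$.

If $X$ has law $\mu$, we let $\mu_t$ denote the law of $X^T\phi(t)$. The **picture** of $\mu$ is the probability measure $\mathcal P\mu=dt\,\mu_t(ds)$ on $[0,1]\times\mathbb R$. With $W_1$ the Wasserstein distance, we set
$$\mathfrak m_\phi(\varepsilon)=\sup\{W_1(\mu,\nu):W_1(\mathcal P\mu,\mathcal P\nu)\le\varepsilon\},$$
where $\mu,\nu$ range over probability measures on $[-1,1]^d$.

For $\alpha>0$, we let $\phi^\alpha$ denote the smoothed plot of [10]. Its components are the $d$ lowest periodic eigenfunctions of
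$$-\frac{\alpha}{4\pi^2}\phi_j''+(2-2\cos2\pi t)\phi_j=\lambda_j\phi_j .$$
The eigenvalues are simple. This is Ince's theorem [7]; see also [10, Lemma 3]. With $q=-1/\alpha$ and $a_j=(\lambda_j-2)/\alpha$, the functions $f_j(\theta)=\phi_j(\theta/2\pi)$ solve Mathieu's equation
$$f_j''=(V-a_j)f_j,\qquad V(\theta)=2q\cos\theta .\tag{1}$$

We let $\|P\|$ denote the largest modulus of a coefficient of $P$. The positive constants $c,C$ may change from line to line. They may depend on the plot or the equations, but never on $k$, $P$, or $\varepsilon$.

For vectors in a Hilbert space, put $w\times w'=(w\otimes w'-w'\otimes w)/\sqrt2$. Then $|w\times w'|/(|w||w'|)$ is the sine of the angle between the complex lines they span. This angle is a metric, in which a curve $w(\theta)$ has **speed** $|w\times w'|/|w|^2$. We use two standard facts about vector-valued functions.

1. A trigonometric polynomial of degree $n$ that is bounded by $1$ on $\mathbb R$ is bounded by $e^{n|\operatorname{Im}\theta|}$ on $\mathbb C$. Its derivative is bounded by $n$ on $\mathbb R$.
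2. The squared speed of a nonzero polynomial $w$ of degree $n$ has area integral at most $\pi n$, since it is one quarter of the Laplacian of $\log|w|^2$ off the zeros. This integral is conformally invariant.

## 2 Polynomials in Mathieu Functions

In this section, $q$ is any nonzero complex number. We prove Theorem 1 by bounding a Wronskian from below. A very small Wronskian would produce a trigonometric polynomial that nearly solves a linear system, up to a scalar factor. Lemma 1 turns such a polynomial into a vector that is nearly annihilated by each coefficient of the system.

**Lemma 1.** *Let $E$, $F=E^*$, $H=[E,F]$ and $G$ be operators of norm at most $L$ on a finite-dimensional complex Hilbert space, with*
$$[H,E]=2E,\qquad[H,G]=2G,\qquad[E,G]=0 .$$
*Set $A=F+VE-G$, $\nabla=\frac d{d\theta}+A$ and $Z=L^{11}$. Let $\omega$ be a vector-valued trigonometric polynomial of degree at most $L$ with*
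$$\max_{\mathbb R}|\omega|=1,\qquad\max_{\mathbb R}|\omega\times\nabla\omega|\le\exp(-L^{13}).$$
*If the integer $L$ is large enough, then there are $\theta,\tau\in\mathbb C$ with $|\operatorname{Re}\tau|\le1/L$ such that $w=e^{\tau H}Z^{-H/2}\omega(\theta)$ is nonzero and*
$$|Ew|+|Fw|+|Gw|\le C|w|/L .$$
*Both $C$ and the threshold for $L$ depend only on $q$.*

**Proof:** Call a quantity *moderate* if it is at most $\exp(O(L^{12}\log L))$, and *negligible* if it is at most $\exp(-L^{13})$ times a moderate quantity.

The operators $E,F,H$ form a representation of $\mathfrak{sl}_2$, so $H$ and $S=E+F$ are self-adjoint with integer eigenvalues. Write $w_h$ for the component of $w$ of weight $h$, that is, in $\ker(H-h)$. Let $\Pi$ be the orthogonal projection onto $\ker S$. We use the following properties.

(a) If $w$ has weight $h\ge1$, then $|Fw|^2=|Ew|^2+h|w|^2\ge|w|^2$.

(b) The unitary $J=e^{i\pi H/2}$ anticommutes with $E$, $F$ and $G$.

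(c) The unitary $e^{i\pi S/2}$ anticommutes with $H$ and fixes $\ker S$ pointwise. Hence $\Pi H\Pi=0$, and $|w_h|=|w_{-h}|$ for $w\in\ker S$.

Define $\zeta$ and its powers by $\log\zeta=(\log q-i\theta)/2$, so that $V=\zeta^2+q^2\zeta^{-2}$. Set $\Gamma=\zeta^{-H/2}$. Then $\Gamma(\theta+2\pi)=J\Gamma(\theta)$, so $\Gamma$ has period $8\pi$, and
$$\Gamma\nabla\Gamma^{-1}=\frac d{d\theta}+\zeta S-\frac i4H+B,\qquad B=q^2\zeta^{-3}E-\zeta^{-1}G .\tag{2}$$
By (b), the reflection $\omega^\sharp(\theta)=J\omega(-\theta)$ satisfies $\nabla\omega^\sharp=-(\nabla\omega)^\sharp$. So $\omega^\sharp$ meets the hypotheses, and it suffices to prove the conclusion for either $\omega$ or $\omega^\sharp$.

*Step 1: choice of a rectangle.* Let $s$ and $s_\sharp$ be the speeds of $\Gamma\omega$ and $\Gamma\omega^\sharp$. Up to scalar factors, these curves are polynomials of degree at most $10L$ in $e^{i\theta/4}$. Thus $s^2+s_\sharp^2$ has integral at most $20\pi L$ over a vertical strip of width $8\pi$.

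Let $\eta_0=O(\log L)$ be the height at which $|\zeta|=Z$. For $\eta\in[\eta_0,\eta_0+1/L]$ outside a set of measure $1/(2L)$,
$$\int_0^{8\pi}(s^2+s_\sharp^2)(x+i\eta)\,dx\le40\pi L^2.\tag{3}$$
Pick a real $\theta_0$ with $|\omega(\theta_0)|=1$ and let $g=\langle\omega,\omega(\theta_0)\rangle$. This function has at most $2L$ zeros modulo $2\pi$. We can therefore choose $\eta$ satisfying (3), and a real $\xi$, so that the boundary of
$$\mathcal R=\{\xi\le\operatorname{Re}\theta\le\xi+8\pi,\ |\operatorname{Im}\theta|\le\eta\}$$
stays at distance at least $1/(10L^2)$ from the zeros.

Write $g=z^{-L}p(z)$ with $z=e^{i\theta}$. On $\partial\mathcal R$, each root $z_j$ of $p$ satisfies
$$|z-z_j|\ge cL^{-2}\max(|z|,|z_j|)\ge cL^{-2}e^{-\eta}(1+|z_j|).$$
Comparison with $|g(\theta_0)|=1$ gives
$$|\omega|\ge|g|\ge\exp(-O(L\log L))\quad\text{on }\partial\mathcal R.\tag{4}$$
Let $R\in[Z,2Z]$ be the value of $|\zeta|$ on the top side. On the bottom side, $|\zeta|=|q|/R$.

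*Step 2: an exact solution.* On $\mathcal R$, the operator $Z^{-H/2}AZ^{H/2}=ZF+Z^{-1}(VE-G)$ has norm $O(LZ)$. By Grönwall's inequality, a fundamental matrix $Y$ of $\nabla Y=0$, equal to $I$ at a point of $\mathcal R$, has moderate $\|Y^{\pm1}\|$ on $\mathcal R$. The norms $\|\Gamma^{\pm1}\|$ are also moderate there.

The trigonometric polynomial $\omega\times\nabla\omega$ has degree at most $2L+1$, so it is negligible on $\mathcal R$. Since $(Y^{-1}\omega)'=Y^{-1}\nabla\omega$, (4) shows that $Y^{-1}\omega$ has negligible speed along $\partial\mathcal R$. Hence some nonzero solution of $\nabla\Omega=0$ makes a negligible angle with $\omega$ everywhere on $\partial\mathcal R$.

Scale $\Omega$ so that the maximum of $|R^{-H/2}\Omega|$ over the two horizontal sides is $1$. Then $|\Omega|$ is moderate on $\mathcal R$. After replacing $(\omega,\Omega,\mathcal R)$ by $(\omega^\sharp,\Omega^\sharp,-\mathcal R)$ if necessary, the maximum is attained at a point $\theta_1$ of the top side.

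Let $\theta_*$ be the top left corner. Since $\omega$ is periodic, there is a scalar $\lambda$ such that
$$\Omega(\theta+8\pi)-\lambda\Omega(\theta)\ \text{ is negligible}\tag{5}$$
at $\theta=\theta_*$. This difference is itself a solution, so (5) holds on the whole left side.

*Step 3: the solution is nearly constant on the top side.* On the top side, put $w=\Gamma\omega$ and $\Delta=|w\times Sw|/|w|^2$. The quantity $|w\times\Gamma\nabla\omega|/|w|^2$ is negligible and $\|B\|=O(L/Z)$. So (2) gives $R\Delta\le s+L$, and (3) gives $\int\Delta^2=O(L^2/Z^2)$.

The map $u\mapsto u\times Su$ is $4L$-Lipschitz on unit vectors, so $|\Delta'|\le4Ls$ almost everywhere. By Cauchy–Schwarz,
$$\max\Delta^2\le\frac1{8\pi}\int\Delta^2+8L\int\Delta s=O(L^3/Z)=O(L^{-8}).$$
Now $\Delta=\min_{r\in\mathbb R}|(S-r)w|/|w|$, and $S$ has integer eigenvalues. Thus $w/|w|$ is within $2\Delta$ of a single eigenspace $\ker(S-n)$. By continuity, $n$ is constant along the side. But $w(\theta+2\pi)=Jw(\theta)$, so (b) gives $n=-n$. Hence $n=0$.

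It follows that $X=\Gamma\Omega$ satisfies $|X|\le1$ and $(I-\Pi)X=O(L^{-4})$ on the top side. By (2) and (c),
$$(\Pi X)'=\tfrac i4\Pi H(I-\Pi)X-\Pi BX=O(L^{-3}).$$
Therefore $X=v+O(L^{-3})$ on that side, where $v=X(\theta_1)$ is a unit vector.

Now (5) gives $\lambda=e^{8\pi\gamma}$ with $\gamma=O(L^{-3})$. The function $\Psi=e^{-\gamma(\theta-\theta_*)}\Omega$ solves $\Psi'+(A+\gamma)\Psi=0$, and
$$\Gamma\Psi=v+O(L^{-3})\ \text{ on the top side},\qquad|R^{-H/2}\Psi|\le2\ \text{ on both horizontal sides}.\tag{6}$$
By (5), the values of $\Psi$ on the two vertical sides differ negligibly. Cauchy's theorem then shows that the top and bottom means of $\Gamma\Psi$ differ negligibly. The same holds for $e^{-i\theta}\Psi$.

*Step 4: the operators $E$ and $F$.* On the bottom side,
$$|(\Gamma\Psi)_h|=(R^2/|q|)^{h/2}\,|(R^{-H/2}\Psi)_h|,$$
so the negative-weight part of $\Gamma\Psi$ is $O(1/Z)$ there. Comparing the top and bottom means shows that the negative-weight part of $v$ is $O(L^{-3})$.

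Since $v$ is within $O(L^{-4})$ of $\ker S$, property (c) gives the same bound for its positive-weight part. Thus $v=v_0+O(L^{-3})$ and $Sv_0=O(L^{-2})$. The vectors $Ev_0$ and $Fv_0$ are orthogonal, so
$$|Ev|+|Fv|=O(L^{-2}).\tag{7}$$

*Step 5: the operator $G$.* Let $\psi$ and $\chi$ be the top means of $\Psi$ and $V\Psi$. The top mean of $\Psi'$ is negligible, so for each $h$,
$$\gamma\psi_h+F\psi_{h+2}+E\chi_{h-2}-G\psi_{h-2}\ \text{ is negligible}.\tag{8}$$
By (6), $\psi_{-2}=O(1/Z)$ and $\psi_0=v+O(L^{-3})$. We also have $\chi_0,\chi_{-2}=O(Z^{-2})$. To see this, write $V=qe^{i\theta}+qe^{-i\theta}$, and use (6) on the top side for the first term and on the bottom side for the second.

Taking $h=0$ in (8) and using (a) gives $\psi_2=O(L^{-3})$. Taking $h=2$ then gives $F\psi_4=Gv+e$ with $|e|=O(L^{-2})$. Since $EG=GE$, property (a) yields
$$|F\psi_4|^2=\langle\psi_4,GEv\rangle+\langle F\psi_4,e\rangle\le|F\psi_4|\,(L|Ev|+|e|).$$
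By (7), $F\psi_4=O(1/L)$, and so $Gv=O(1/L)$.

Finally, $\Gamma(\theta_1)\omega(\theta_1)$ makes a negligible angle with $v$, and $\Gamma(\theta_1)=e^{\tau H}Z^{-H/2}$ with $\operatorname{Re}\tau=-(\eta-\eta_0)/4$. $\square$

The constants in Lemma 1 do not depend on the dimension of the space. This lets us apply it to exterior powers.

**Theorem 1.** *Let $q\ne0$, let $a_1,\dots,a_d\in\mathbb C$ be distinct, and let $f=(f_1,\dots,f_d)$ consist of nonzero solutions of (1). There is a constant $C$ such that, for all $k\geq1$ and all polynomials $P$ of degree at most $k$ in $2d$ variables,*
$$\|P\|\le\exp(Ck^{56d})\max_{\theta\in[0,2\pi]}|P(f(\theta),f'(\theta))| .$$

**Proof:** We may assume that $k$ is large and $\|P\|=1$. Let $W$ be the space of polynomials of degree at most $k$ in $y_1,\dots,y_d,p_1,\dots,p_d$. Its dimension is $N=\binom{k+2d}{2d}\asymp k^{2d}$. Give $W$ the inner product in which monomials are orthogonal and $|y^bp^{b'}|^2=b!\,b'!$. Set
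$$E_j=y_j\partial_{p_j},\quad F_j=E_j^*=p_j\partial_{y_j},\quad E=\sum_jE_j,\quad F=\sum_jF_j,\quad G=\sum_ja_jE_j .$$
These operators and $H=[E,F]$ have norm $O(k)$ and satisfy the relations of Lemma 1. By (1), every smooth $W$-valued function $Q$ satisfies
$$\frac d{d\theta}\big[Q(\theta)(f,f')\big]=(\nabla Q)(\theta)(f,f').\tag{9}$$

Let $W_m\subset W$ consist of the polynomials that are homogeneous of degree $m_j$ in $(y_j,p_j)$ for each $j$. The $W_m$ form an orthogonal decomposition of $W$ into pairwise non-isomorphic irreducible representations of $(\mathfrak{sl}_2)^d$.

Put $L=N^2$ and $Z=L^{11}$. Write $P=\sum_mc_mb_m$, where $b_m\in W_m$ and $|Z^{-H/2}b_m|=1$ for every $m$, including those with $c_m=0$. Define
$$Q_0=\sum_mb_m,\qquad Q_s=\nabla^sQ_0,\qquad\omega_r=Q_0\wedge\dots\wedge Q_{r-1},\qquad M_r=\max_{\mathbb R}|\omega_r|,$$
with $\omega_0=1$. For $r\le N$, $\omega_r$ is a trigonometric polynomial of degree at most $L$. Our operators act on $\bigwedge^rW$ as derivations, with norms $O(Nk)\le L$.

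We have $\nabla\omega_r=\omega_{r-1}\wedge Q_r$. Splitting off the component of $Q_r$ orthogonal to $Q_0,\dots,Q_{r-1}$ gives
$$|\omega_r\times\nabla\omega_r|=|\omega_{r-1}|\,|\omega_{r+1}| .\tag{10}$$
We claim that if $1\le r<N$ and $M_r>0$, then
$$M_{r-1}M_{r+1}>\exp(-N^{26})M_r^2.\tag{11}$$

Suppose not. By (10), Lemma 1 applies to $\omega_r/M_r$. The resulting vector $w$ is proportional to the wedge of the vectors $e^{\tau H}Z^{-H/2}Q_s(\theta)$ for $s<r$. Let $U$ be the orthogonal projection of $W$ onto their span. For an operator $T$ on $W$, set
$$\delta(T)=\|(I-U)TU\|_{\mathrm{HS}}=|w\times Tw|/|w|^2.$$
Then $\delta(E),\delta(F),\delta(G)=O(1/L)$. Moreover, $\delta$ is a seminorm with
$$\delta(TT')\le\delta(T)\|T'\|+\|T\|\delta(T').$$
The operator $K=[G,F]=\sum_ja_j[E_j,F_j]$ has $\delta(K)=O(k/L)$, and
$$(\tfrac12\operatorname{ad}K)^lE=\sum_ja_j^lE_j,\qquad(-\tfrac12\operatorname{ad}K)^lF=\sum_ja_j^lF_j .$$
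By induction, these operators have $\delta=O(k^{l+1}/L)$ for $0\le l<d$. The $a_j$ are distinct, so inverting a Vandermonde matrix gives
$$\delta(E_j),\ \delta(F_j)=O(k^d/L)=O(N^{-3/2}).$$
Since $F_j=E_j^*$, the commutators $[E_j,U]$ and $[F_j,U]$ obey the same bound in Hilbert–Schmidt norm.

On an irreducible $\mathfrak{sl}_2$-module of highest weight $n\ge1$, we have $EF+FE=(n(n+2)-H^2)/2\ge1$. Apply this to the $d$ commuting adjoint actions on the operators on $W$. It shows that $U$ is within $O(N^{-3/2})$ of an operator commuting with every $E_j$ and $F_j$. By Schur's lemma, that operator is a scalar $\kappa_m$ on each $W_m$.

Now $U$ fixes $e^{\tau H}Z^{-H/2}Q_0$. This vector has norm $O(N^{1/2})$, and its component in each $W_m$ has norm at least $1/e$. Thus $\kappa_m=1+O(1/N)$ for all $m$, so $\|I-U\|<1$ and $U=I$. This contradicts $r<N$ and proves (11).

Since $M_0=1$ and $M_1\ge Z^{-k/2}$, iterating (11) gives $M_N\ge Z^{-Nk/2}\exp(-N^{28}/2)$. Bernstein's inequality gives $|Q_s|\le\exp(O(N\log N))$ on $\mathbb R$ for $s<N$. Choose $\theta_0\in[0,2\pi]$ with $|\omega_N(\theta_0)|=M_N$. In an orthonormal basis, the matrix with columns $Q_0(\theta_0),\dots,Q_{N-1}(\theta_0)$ then has least singular value at least $\exp(-N^{28})$.

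Let $g=P(f,f')$. Define a linear functional $\ell$ on $W$ by $\ell(Q)=c_mQ(f(\theta_0),f'(\theta_0))$ for $Q\in W_m$. Since $\nabla$ preserves each $W_m$, (9) gives $g^{(s)}(\theta_0)=\ell(Q_s(\theta_0))$. Hence
$$\|\ell\|\le\sqrt N\exp(N^{28})\max_{s<N}|g^{(s)}(\theta_0)| .$$
Each pair $(f_j,f_j')$ is bounded away from zero on $[0,2\pi]$. Testing $\ell$ on a suitable monomial in $W_m$ therefore gives $|c_m|\le C^k\sqrt{k!}\,\|\ell\|$. Since $1\le|P|\le NZ^{k/2}\max|c_m|$, we obtain
$$\max_{s<N}|g^{(s)}(\theta_0)|\ge\exp(-2N^{28}).$$

Let $\varepsilon=\max_{[0,2\pi]}|g|$, which we may assume is at most $1$. The function $g$ is entire, and $|g|\le C^k$ within distance $2$ of $[0,2\pi]$. The two-constants theorem gives $|g|\le C^k\varepsilon^\beta$ within distance $1$, for an absolute $\beta>0$. Cauchy's estimate now yields $N!\,C^k\varepsilon^\beta\ge\exp(-2N^{28})$. As $N^{28}=O(k^{56d})$, the theorem follows. $\square$

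**Discussion.** The dimension count in Lemma 2 below, applied to $(1,f,f')$, shows that no exponent smaller than $2d$ is possible. Studying the rank of $Q_0,\nabla Q_0,\dots$ is the idea behind Shidlovskii's lemma [11], and (10) is the classical identity for associated curves [13]. Qualitative algebraic independence of such functions is usually approached through differential Galois theory, as in Kolchin's treatment of Bessel functions [8]. The contribution of Theorem 1 is the estimate.

### 2.1 Smoothed Andrews plots determine the distribution

The upper envelope of the band of a convex body $K$ is $h_K(\phi(t))$, where $h_K$ is the support function. Theorem 1 therefore applies to bands as well as to pictures.

**Corollary 1.** *Let $d\ge2$, $\alpha>0$ and $\phi=\phi^\alpha$.*

1. *There is a constant $C$ with the following property. If $\mu$ and $\nu$ have moments of order $k$, and $\mu_t=\nu_t$ for more than $Ck^{56d}$ values of $t\in[0,1]$, then their moments agree up to order $k$.*
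2. *Suppose $\mu$ is determined by its moments and $\nu$ is any probability measure. If $\mu_t=\nu_t$ for infinitely many $t\in[0,1]$, then $\mu=\nu$. In particular, $\mathcal P\mu=\mathcal P\nu$ implies $\mu=\nu$.*
3. *Consider convex bodies whose support functions are semialgebraic and real analytic off the origin, such as ellipsoids and their Minkowski sums. Two such bodies with the same band are equal.*

**Proof:** Let $P\ne0$ have degree at most $k$. The entire function $P\circ\phi$ is bounded by $C^k\|P\|$ on a fixed large disk. By Theorem 1 and Jensen's formula, it has at most $Ck^{56d}$ zeros in $[0,1]$. For $j\le k$, set
$$P_j(u)=\int(u^Tx)^j\,d(\mu-\nu)(x).\tag{12}$$
Its coefficients are the differences of the moments of order $j$, multiplied by positive integers. It vanishes at $\phi(t)$ whenever $\mu_t=\nu_t$. This proves the first statement.

For the second, the zero bound with $k=1$ shows that the vectors $\phi(t)$ with $\mu_t=\nu_t$ span $\mathbb R^d$. So $\nu$ has all moments, and the first statement applies for every $k$.

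For the third, let $g$ be the difference of the support functions. It is semialgebraic, so it satisfies a nontrivial identity $\sum_jp_j(u)g(u)^j=0$ with polynomial coefficients. If $g\not\equiv0$, analyticity on the connected set $\mathbb R^d\setminus\{0\}$ lets us cancel powers of $g$ and assume $p_0\ne0$. Then $g\circ\phi=0$ forces $p_0\circ\phi=0$, contradicting Theorem 1. $\square$

## 3 Stability of Recovery from the Picture

A rendered picture has finite resolution, so we now estimate $\mathfrak m_\phi$. We use the inequality
$$\|P\|\le C^k\max\{|P(n/k)|:n\in\{-k,\dots,k\}^d\}\qquad(\deg P\le k).\tag{13}$$
It follows from Lagrange interpolation in each variable, because the denominators $(k+j)!(k-j)!/k^{2k}$ are at least $e^{-2k}$. The lower bound in Theorem 2 uses two lemmas, which follow its proof.

**Theorem 2.** *Let $d\ge3$. For every $\alpha>0$ and all sufficiently small $\varepsilon>0$,*
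$$\mathfrak m_{\phi^\alpha}(\varepsilon)\le C(\log\tfrac1\varepsilon)^{-1/(56d)}.$$
*For every Andrews plot $\phi$ that is real analytic on $[0,1]$, including $\phi^\alpha$, and all sufficiently small $\varepsilon>0$,*
$$\mathfrak m_\phi(\varepsilon)\ge c(\log\tfrac1\varepsilon)^{-1/(d-1)}.$$

**Proof:** For the upper bound, suppose $W_1(\mathcal P\mu,\mathcal P\nu)\le\varepsilon$. Let $g_j=P_j\circ\phi^\alpha$, with $P_j$ as in (12) and $j\le k$. Then $|g_j|,|g_j'|\le C^k$ on $[0,1]$. Both pictures lie in a fixed rectangle, on which $g_j(t)s^j$ is $C^k$-Lipschitz. Hence
$$\int_0^1g_j^2\,dt=\int g_j(t)s^j\,d(\mathcal P\mu-\mathcal P\nu)\le C^k\varepsilon .$$
Together with the bound on $g_j'$, this gives $\max|g_j|\le C^k\varepsilon^{1/3}$. By Theorem 1, the moments of $\mu$ and $\nu$ up to order $k$ differ by at most $\exp(Ck^{56d})\varepsilon^{1/3}$.

By Jackson's theorem, a $1$-Lipschitz function on the cube that vanishes at $0$ is within $C/k$ of a polynomial of degree at most $k$. By (13), the coefficients of that polynomial are at most $C^k$. Kantorovich duality gives
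$$W_1(\mu,\nu)\le C/k+\exp(Ck^{56d})\varepsilon^{1/3}.$$
Taking $k=\lfloor c(\log\frac1\varepsilon)^{1/(56d)}\rfloor$ with $c$ small proves the upper bound.

For the lower bound, divide $\phi$ by a polynomial to remove its finitely many zeros in $[0,1]$, and normalize. This gives a real analytic curve $u(t)$ of unit vectors with $\phi(t)\in\mathbb Ru(t)$. Apply Lemma 2 to $u$, and Lemma 3 to the resulting polynomial. We obtain $\mu,\nu$ with
$$W_1(\mu,\nu)\ge c/k,\qquad W_1(\mathcal P\mu,\mathcal P\nu)\le C\sup_t\|\mu_t-\nu_t\|_{\mathrm{TV}}\le C^k\exp(-ck^{d-1}).$$
Since $d\ge3$, the last quantity is at most $\varepsilon$ for some $k\le C(\log\frac1\varepsilon)^{1/(d-1)}$. $\square$

It remains to prove the two lemmas. The first is a standard dimension count.

**Lemma 2.** *Let $u:[0,1]\to\mathbb R^d$ be real analytic. For each $k\geq1$, there is a real homogeneous polynomial $P$ of degree $k$ with $\|P\|=1$ and $\max|P\circ u|\le C^k\exp(-ck^{d-1})$.*

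**Proof:** The homogeneous polynomials of degree $k$ form a space of dimension $M\ge ck^{d-1}$. Choose $P$ with $\|P\|=1$ so that the first $M-1$ Chebyshev coefficients of $P\circ u$ on $[0,1]$ vanish. The function $P\circ u$ is holomorphic and bounded by $C^k$ inside a fixed ellipse with foci $0$ and $1$. Its $n$th Chebyshev coefficient is therefore at most $C^ke^{-cn}$. Summing over $n\ge M-1$ gives the bound. $\square$

The second is a quantitative form of the Fourier construction of measures with equal projections (compare [6]).

**Lemma 3.** *Let $P$ be real and homogeneous of degree $k\ge1$, with $\|P\|=1$. There are probability measures $\mu,\nu$ on $[-1,1]^d$ with equal moments of order less than $k$ and with $W_1(\mu,\nu)\ge c/k$, whose projections along any unit vector $u$ differ by at most $C^k|P(u)|$ in total variation.*

**Proof:** Let $\rho(x)=\prod_j\cos^{2k}(\pi x_j/2)$ on the cube and $\rho=0$ elsewhere. This function is $k$ times continuously differentiable. On the cube,
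$$\rho(x)=\sum_{n\in\{-k,\dots,k\}^d}\rho_ne^{i\pi n^Tx},\qquad\rho_n\ge4^{-kd},\qquad\sum_n\rho_n=1 .$$
Set $\sigma=P(\partial)\rho$. Its moments of order less than $k$ vanish. Its Fourier coefficients on the cube are $(i\pi k)^kP(n/k)\rho_n$, so (13) gives $\|\sigma\|_1\ge(ck)^k$. Let $\mu$ and $\nu$ have densities $2\sigma^+/\|\sigma\|_1$ and $2\sigma^-/\|\sigma\|_1$.

The Fourier transforms of $\sigma$ and $P(u)(u^T\partial)^k\rho$ agree on the line $\mathbb Ru$, so these functions have the same projection along $u$. The expansion of $\rho$ gives $\|(u^T\partial)^k\rho\|_1\le(Ck)^k$. This proves the total variation bound.

Finally, let $h$ be the periodic convolution of $\operatorname{sign}\sigma$ with the product de la Vallée Poussin kernel that reproduces degree $k$ in each variable. Then $\int h\sigma=\|\sigma\|_1$ and $|h|\le3^d$. Since $h$ has degree at most $2k$ in each variable, it is $Ck$-Lipschitz. Hence $W_1(\mu,\nu)\ge c/k$. $\square$

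The lower bound persists if the coordinates are required to be principal component scores of both measures. Fix a positive density on the cube with mean zero and diagonal covariance $D$ having distinct decreasing entries. Then $(0,D)$ is an interior point of the set of possible first and second moments. For $k\ge3$, we can therefore mix $\mu$ and $\nu$ with a common measure, in a fixed proportion, so that both mixtures have moments $(0,D)$.

## 4 Examples

We give two natural plots for which recovery fails.

### 4.1 Standard Andrews plots

For $d\ge3$, all the minimizers of the mean quadratic variation listed in [10, Corollary 1] satisfy $2\phi_1^2=\phi_2^2+\phi_3^2$. In $\mathbb R^3$, the centered Gaussian laws with covariances
$$\operatorname{diag}(4+2r,\ 3-r,\ 2-r),\qquad0\le r\le2,$$
therefore have the same picture. They also have the same principal axes in the same order. The law with $r=0$ is nearly round, while the law with $r=2$ lies in a plane. The corresponding ellipsoids have identical bands.

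Lemma 3, applied to $P(u)=u_1(2u_1^2-u_2^2-u_3^2)/2$, shows that $\mathfrak m_\phi(0)>0$ for every $d\ge3$. By Corollary 1, the smoothed plot distinguishes all of these laws for every $\alpha>0$.

### 4.2 Another spectral penalty

Smoothing the Fourier coefficients is not sufficient by itself. Consider
$$\frac1{4\pi^2}\|f'\|_{L^2}^2+3\sum_k\big|\hat f[k+1]-\hat f[k]\big|^2+\sum_k\big|\hat f[k+2]-\hat f[k]\big|^2 .$$
By [10, Theorem 1], an optimal plot consists of the lowest periodic eigenfunctions of
$$-\frac{d^2}{d\theta^2}+6-6\cos\theta+4\sin^2\theta .$$
This is a Whittaker–Hill operator with elementary eigenfunctions [9, Chapter 7]. The substitution $f=e^{2\cos\theta}p$ turns it into
$$p\mapsto-p''+4\sin\theta\,p'+(6-4\cos\theta)p,$$
which sends $1,\cos\theta,\sin\theta$ to $6-4\cos\theta$, $7\cos\theta-4$, $7\sin\theta$, respectively.

Thus $e^{2\cos\theta}\operatorname{span}\{1,\cos\theta,\sin\theta\}$ is spanned by three eigenfunctions. Each has at most two zeros per period, so by Sturm's oscillation theorem they are the three lowest. They satisfy a homogeneous quadratic relation, and Lemma 3 again gives $\mathfrak m_\phi(0)>0$ for every $d\ge3$.

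## 5 Conclusion

The spatial-spectral penalty makes an overplotted Andrews plot determine the distribution of bounded data. Theorem 2 identifies the exponent of the logarithmic stability only up to an absolute factor. We have not optimized the constant $56$, and we do not know whether the true exponent is $1/(d-1)$.

We have also not tracked the dependence of the constants on $\alpha$ and $d$. Already for polynomials of degree two, sharp constants would show which value of $\alpha$ makes the covariance of the data easiest to read from the picture.

Finally, Section 4.2 shows that the outcome depends on the penalty. It would be interesting to decide whether, among penalties built from finitely many differences of Fourier coefficients, elementary eigenfunctions are the only obstruction to logarithmic stability.
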